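# How to outrun a gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubeck and Mikulincer found an $\varepsilon$-stationary point of a smooth function on the unit square with $O(\sqrt{\log(1/\varepsilon)/\varepsilon})$ queries. Hollender and Zampetakis lowered this to $O(1/\sqrt\varepsilon)$, which is optimal for deterministic algorithms. We show that randomization breaks this barrier, and that the randomized complexity is
$$\Theta\big(\varepsilon^{-1/2}\log^{-3/8}(1/\varepsilon)\big).$$
Our algorithm, *gradient flow skipping* (GFS), uses function values only. It also trades work for parallel depth optimally. With $D$ rounds, $\log\log(1/\varepsilon)\lesssim D\le1/\varepsilon$, the planar complexity is $\Theta(\varepsilon^{-1/2}\log^{-3/8}D)$. In each fixed dimension $d\ge3$ it is $\Theta(\varepsilon^{-(d-1)/2}D^{-(d-2)(d+1)/(2d)})$, provided also that $D\le\varepsilon^{-1/5}$.

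## 1 Introduction

Call a function *smooth* if its gradient is $1$-Lipschitz. We study the number of evaluations needed to find an $\varepsilon$-stationary point of a smooth, possibly non-convex, function on $[0,1]^d$.

For $d=2$, Vavasis [13] gave an $O(1/\varepsilon)$ algorithm and proved that deterministic algorithms need $\Omega(1/\sqrt\varepsilon)$ queries. The main theorem of Bubeck and Mikulincer [4] is that *gradient flow trapping* (GFT) needs only $O(\sqrt{\log(1/\varepsilon)/\varepsilon})$. Hollender and Zampetakis [7] removed the logarithm. Their bound is also the best one known for randomized algorithms, where the lower bound of [4] is smaller by a polylogarithmic factor. **Can a randomized algorithm go below Vavasis' bound?** We show that it can, and determine by how much.

Two recent works are closest to this one. Ou, Paudice and Wang [8] found the randomized exponent on the cube for every $d\ge3$, with no restriction on depth. Like them, we take a random warm start, an idea of Aldous [1], and then descend until a coarse grid becomes informative.

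Sun and Bao [11] consider functions with a Lipschitz *Hessian* and an exact second-order oracle. For that problem they obtain the planar rate $\Theta((\varepsilon\log(1/\varepsilon))^{-1/3})$. Their theorem does not cover the class studied in [4], but two of its ingredients reappear here: searching near an extrapolated line, and folding a strip that carries an unpredictable walk. We analyze extrapolation differently, by an induction modeled on selective prediction [5, 9], and we control the depth as well as the work.

### 1.1 Approximate stationary points

A point $x\in[0,1]^d$ is *$\varepsilon$-stationary* if $\nabla f(x)\cdot u\ge-\varepsilon$ for every unit vector $u$ pointing from $x$ to another point of the cube. This is the notion used in [4].

Throughout, $d\ge2$ is fixed, $\varepsilon$ is sufficiently small, and $|\cdot|$ is the Euclidean norm. The constants $c,C$, and those hidden in $O$, $\Theta$ and $\asymp$, depend only on $d$.

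### 1.2 Parallel query model

An algorithm submits its queries in rounds. Its *depth* is the number of rounds, and its *work* is the number of queries. Let $\mathcal Q_d(\varepsilon,D)$ be the least work with which a randomized algorithm of depth at most $D$ finds an $\varepsilon$-stationary point of every smooth $f$ with probability at least $2/3$. Our upper bounds use only values of $f$. Our lower bounds hold even if each query also returns the gradient.

GFT has depth $O(\log(1/\varepsilon))$. The best known work at this depth is $O(\varepsilon^{-(d-1)/2})$ [7]. Zhou, Han, Takeda and Sugiyama [14] showed that it cannot be improved by more than a polylogarithmic factor.

### 1.3 Complexity bounds for GFS

**Theorem 1.** *Let $d=2$. GFS always returns an $\varepsilon$-stationary point, and makes $O(\varepsilon^{-1/2}\log^{-3/8}(1/\varepsilon))$ queries in expectation. This is optimal. More precisely, for every $D\ge C\log\log(1/\varepsilon)$,*
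$$\mathcal Q_2(\varepsilon,D)=\Theta\left(\frac{1}{\sqrt\varepsilon\,\log^{3/8}\min(D,1/\varepsilon)}\right).$$

Thus work $o(1/\sqrt\varepsilon)$ is possible even at a depth exponentially smaller than that of GFT. In higher dimensions the saving is polynomial in the depth.

**Theorem 2.** *Let $d\ge3$ and $C\log\log(1/\varepsilon)\le D\le\varepsilon^{-1/5}$. Then*
$$\mathcal Q_d(\varepsilon,D)=\Theta\left(\varepsilon^{-\frac{d-1}2}D^{-\frac{(d-2)(d+1)}{2d}}\right).$$

For $d=3$ this is $\Theta(1/(\varepsilon D^{2/3}))$. Brânzei and Li [3] proved trade-offs of this kind for local search on the discrete grid.

Finally, we improve on the optimal deterministic rate $\Theta(1/\varepsilon)$ of [7] for the unconstrained planar problem.

**Theorem 3.** *Consider smooth $f:\mathbb R^2\to\mathbb R$ with $f(0)-\inf f\le1$. At depth $D\ge C\log\log(1/\varepsilon)$, the randomized complexity of finding $x$ with $|\nabla f(x)|\le\varepsilon$ is $\Theta\big(\varepsilon^{-1}\log^{-1/2}\min(D,1/\varepsilon)\big)$.*

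We treat all dimensions together by writing, for $x\ge1$,
$$A(x)=\begin{cases}\sqrt{\log_2(2x)}&d=2,\\ x^{d-2}&d\ge3,\end{cases}\qquad W(x)=\varepsilon^{-\frac{d-1}2}A(x)^{-\frac{d+1}{2d}}.$$

### 1.4 Paper organization

Section 2 collects the deterministic facts about traps. Section 3 explains informally where the exponent $3/8$ comes from. Section 4 describes and analyzes GFS, and Section 5 proves the lower bounds. Section 6 lists open problems.

## 2 Traps and how to shrink them

Boxes are closed, axis-parallel and possibly degenerate. We write $\partial R$ for the boundary of $R$ relative to $[0,1]^d$. Following [4, 7], a box $R\subset[0,1]^d$ and a *pivot* $x\in R$ form an *$a$-trap* if
$$f(y)>f(x)-a|y-x|\qquad\text{for all }y\in\partial R.$$
A minimizer of $f+a|\cdot-x|$ over $R$ then lies outside $\partial R$, so it is $a$-stationary.

**Lemma 1.** *Let $y$ belong to a box in $[0,1]^d$ with sides at most $\delta$. There is a random vertex $Z$ of the box with*
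$$\mathbb EZ=y,\qquad \mathbb E|Z-y|^2\le d\delta^2/4,\qquad \mathbb Ef(Z)\le f(y)+d\delta^2/8.$$

**Proof.** Round each coordinate of $y$ without bias, and take expectations in $f(Z)\le f(y)+\nabla f(y)\cdot(Z-y)+|Z-y|^2/2$. ∎

As in [14], we cut a trap with many hyperplanes at once.

**Lemma 2.** *Let $(R,x)$ be an $a$-trap, and let $\Sigma$ be the union of the hyperplanes of a grid of spacing $g\ge a$. Suppose that $\Sigma\cap R$ is a union of boxes with sides at most $\delta$ and vertices in a finite set $\mathcal N\subset R$. Let $x'$ minimize $f+a|\cdot-x|$ over $\mathcal N\cup\{x\}$. Let $R'$ be the intersection of $R$ with the block of $3^d$ grid cells centered at a cell containing $x'$. Then $(R',x')$ is an $\big(a+\frac{d\delta^2}{2g}\big)$-trap.*

**Proof.** The choice of $x'$ and the triangle inequality give $f(y)\ge f(x')-a|y-x'|$ on $\mathcal N$, and the strict inequality on $\partial R$. Any other $y\in\partial R'$ lies in $\Sigma\cap R$ and has $|y-x'|\ge g$. For $Z$ as in Lemma 1,
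$$\mathbb E|Z-x'|\le\sqrt{|y-x'|^2+d\delta^2/4}\le|y-x'|+\frac{d\delta^2}{8g}.$$
Hence $f(y)\ge f(x')-a|y-x'|-d\delta^2/4$, which suffices. ∎

**Lemma 3.** *Given an $\varepsilon/2$-trap with sides at most $r\le1$, one can find an $O(\varepsilon)$-stationary point with work $O(1+(r/\varepsilon)^{(d-1)/2})$ and depth $O(\log\log(1/\varepsilon))$.*

**Proof.** Put $r_k=2r\cdot2^{-(6/5)^k}$. For $k=0,1,\dots$, while $r_k>3\varepsilon$, apply Lemma 2 with
$$g=\max(r_{k+1}/3,\varepsilon),\qquad\delta^2=\frac{\varepsilon g}{2d(k+1)^2}.$$
The parameter $a$ grows by $\varepsilon/(4(k+1)^2)$, so it stays below $\varepsilon$. Before round $k$ the sides are at most $r_k$. This round therefore costs
$$O\Big(\frac{r_k^d}{g\delta^{d-1}}\Big)=O\Big((r/\varepsilon)^{\frac{d-1}2}(k+1)^{d-1}2^{-(6/5)^k/5}\Big),$$
which is summable.

After $O(\log\log(1/\varepsilon))$ rounds the box has sides at most $3\varepsilon$ and contains an $\varepsilon$-stationary point $y$. Return a vertex of the box lying on every facet of the cube that the box meets. Each feasible direction at this vertex is feasible at $y$, so the vertex is $(1+3\sqrt d)\varepsilon$-stationary. ∎

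## 3 From Lemma 3 to a faster algorithm

This section is only motivation. Let $d=2$. By Lemma 3, the task is to find a small trap cheaply.

After $T$ random queries, the set where $f$ is below the best value seen has area about $1/T$. Suppose we then descend by a further $h^2$, which requires following the flow for a length of at most $h^2/\varepsilon$. From then on the flow runs inside a band of width $h$ contained in that set. A net of spacing $h$ detects the band, and its length is at most about $1/(Th)$.

Following the band costs $1/h$ queries per unit length. If this could be done $A$ times more cheaply, the total cost would be
$$T+\frac{h}{A\varepsilon}+\frac1{ATh^2},$$
whose minimum over $T$ and $h$ is of order $\varepsilon^{-1/2}A^{-3/4}$.

Now, a curve that turns by an angle $\theta$ at each of $n$ scales is lengthened by a factor $e^{cn\theta^2}$. At a typical scale we should therefore be able to extrapolate the flow with relative error $1/\sqrt n$, and search only near the predicted position. This suggests $A=\sqrt n$, and a saving of $n^{3/8}$.

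The difficulty is that a jump may land on a different flow line, so the curve being predicted depends on the predictions. We will compare each jump with the run that would have taken place without it.

## 4 Gradient flow skipping

Fix $N=4^n$ with $n\ge1$, where $N\le\varepsilon^{-1/7}$ if $d=2$ and $N\le\varepsilon^{-1/5}$ if $d\ge3$. Write $A=A(N)$ and $W=W(N)$.

**Proposition 1.** *GFS returns an $O(\varepsilon)$-stationary point. Its expected work is $O(W)$, and its expected depth is $O(N+\log\log(1/\varepsilon))$.*

This gives the upper bounds in Theorems 1 and 2. Indeed, divide $\varepsilon$ by a constant, take the largest admissible $N\le cD$, and truncate the run using Markov's inequality.

**Parameters.** Let $T=\lceil W\rceil$, and let $m$ be the least multiple of $N$ with $Nm\ge\varepsilon^{-1/2}A^{1/(2d)}$. For $0\le j\le n$ set
$$H_j=\frac{4^jm\varepsilon}{4d},\qquad g_j=mH_j,\qquad\delta_j=2^{-j}H_j.$$
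Every $H_j$ divides every $g_i$, and $H_n\le1$. Since $N^2\le\varepsilon^{-1/2}$, we have $Nm\asymp\varepsilon^{-1/2}A^{1/(2d)}$. Substitution gives
$$d\delta_j^2=\frac{\varepsilon g_j}4,\qquad(Nm)^{d-1}\asymp AW,\qquad Tg_nH_n^{d-1}\asymp\frac1N,\qquad N^{d+1}=O(W).\tag{1}$$
For $d\ge3$, the last relation follows from $(d+1)(3d-2)\le5d(d-1)$.

**Warm start.** Let $\Pi$ be the Euclidean projection onto $[0,1]^d$. Query the projections of $T$ independent uniform points of $[-1,2]^d$. The best one is the first pivot, and we call its value $\ell$. Independently, draw $\sigma$ uniformly from $[0,g_n]^d$.

A *$(g,H)$-tile* is a facet of the grid $\sigma+H\mathbb Z^d$ that lies in a hyperplane of the grid $\sigma+g\mathbb Z^d$ and meets $[0,1]^d$. If $\delta$ divides $H$, the *$\delta$-net* of a tile $E$ is $\Pi(E\cap(\sigma+\delta\mathbb Z^d))$. These points are the vertices of a subdivision of $E\cap[0,1]^d$ into boxes with sides at most $\delta$.

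**Phases.** Phase $j$ is a walk on the cells of $\sigma+g_j\mathbb Z^d$, which we index by $\mathbb Z^d$. It starts at a cell containing the pivot. Let $\varphi(v)$ be the minimum of $f$ over the $\delta_j$-nets of the $(g_j,H_j)$-tiles on the boundary of the cell $v$, with $\min\emptyset=\infty$. For the starting cell, the pivot is included in this minimum.

A *ring* of radius $r$ consists of the cells at $\ell_\infty$-distance exactly $r$ from a given cell. To *test* a cell $w$ against a ring is to raise a *flag* if

- $w$ is strictly inside the ring, and
- $\varphi>\varphi(w)-\delta_j^2$ on the whole ring.

A *step* from $v$ tests $v$ against the ring of radius one around it. If there is a flag it stays at $v$, and otherwise it moves to the best cell of the ring. A *potential* is a nondecreasing function of $\varphi$ that drops by at least $1$ whenever a step moves.

GFS uses two subroutines.

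1. The *sieve* inspects any set of cells in two rounds. It computes $\varphi(v)$ if this is at most the value of the pivot, and otherwise reports that it is larger. It costs $O(m^{d-1})$ queries per cell, plus an overhead whose expectation over the entire run is $O(N^{d+1})$.

2. For $d=2$, the procedure $\mathrm{Skip}_j$ moves to a cell where $\varphi$ is no larger, and may raise flags. Suppose we repeat it, stopping at the latest when a call has raised a flag or a given potential has dropped by more than $M$. Then it inspects $O((M+4^j)/\sqrt{j+1})$ cells in $O(M+4^j)$ rounds, both in expectation.

In the plane, phase $j$ calls $\mathrm{Skip}_j$ repeatedly. After each call:

- If a flag was raised, GFS applies Lemma 3 to the trap of Lemma 4 below, and stops.
- Otherwise, if $j<n$ and the current cell has $\varphi<\ell-dH_{j+1}^2$, a point attaining this value becomes the pivot and phase $j+1$ begins.

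We first analyze GFS assuming these guarantees, and then construct the subroutines.

### 4.1 Complexity analysis of GFS

**Lemma 4.** *A flag raised in phase $j$ by a ring of radius $r$ yields an $\varepsilon/4$-trap with sides at most $(2r+1)g_j$.*

**Proof.** Let $x$ attain $\varphi(w)$, and let $R$ be the part of the cube covered by the ring and the cells inside it. Every $y\in\partial R$ lies in a tile of a ring cell, and $|y-x|\ge g_j$. By Lemma 1 and (1),
$$f(y)>f(x)-\delta_j^2-d\delta_j^2/8\ge f(x)-\varepsilon g_j/4.\qquad∎$$

Call a tile *low* if it has a vertex $z$ with $f(\Pi z)<\ell$.

**Lemma 5.** *A $(g_i,H_j)$-tile containing a point where $f<\ell-dH_j^2$ is low. The expected number of low $(g_i,H_j)$-tiles is $O(1/(Tg_iH_j^{d-1}))$.*

**Proof.** The first claim follows from Lemma 1. For the second, let $S=\{z\in[-1,2]^d:f(\Pi z)<\ell\}$. A fresh sample is strictly better than $T$ others with probability at most $1/(T+1)$, so $\mathbb E\,\mathrm{vol}(S)\le3^d/T$.

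All tile vertices lie in $[-1,2]^d$, because $H_j\le1$. They belong to a uniformly shifted periodic set of density at most $d/(g_iH_j^{d-1})$. Each is a vertex of $O(1)$ tiles. ∎

**Proof of Proposition 1 for $d=2$.** In a phase $j<n$, use the potential $\varphi/\delta_j^2$ and $M=dH_{j+1}^2/\delta_j^2=16d\cdot4^j$.

In phase $n$, use the rank $\#\{u:\varphi(u)<\varphi(v)\}$ as the potential, and let $M$ be its initial value. The rank cannot drop by more than $M$, so the phase ends with a flag. Every cell counted by $M$ has a low tile. Lemma 5 and (1) therefore give $\mathbb EM=O(N)$, where $M=0$ if the phase is not reached.

Apart from the sieve's overhead, the phases cost in expectation
$$O\Big(m\sum_{j\le n}\frac{4^j}{\sqrt{j+1}}\Big)=O(mN/A)=O(W)$$
queries and $O(N)$ rounds. The overhead and the warm start also cost $O(W)$.

The rings used by $\mathrm{Skip}_j$ have radius at most $2^j$. Thus the final application of Lemma 3 costs $O(\sqrt{2^ng_n/\varepsilon})=O(mN^{3/4})=O(W)$. ∎

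### 4.2 The sieve

In the first round, query the projected vertices of all tiles of the given cells. In the second, query the $\delta_j$-nets of those tiles that are low. Answers are stored and reused.

In phase $0$ this determines $\varphi$ exactly, since $\delta_0=H_0$. In a later phase the pivot has value below $\ell-dH_j^2$. By Lemma 5, every net point at least as good as the pivot is then queried.

The second rounds are the overhead. Each low tile is refined at most once in a phase, so their expected cost in phase $j$ is
$$O\Big(\frac1{Tg_j\delta_j^{d-1}}\Big)=O\big(2^{-j(d+1)}N^{d+1}\big).\tag{2}$$
Here we used (1), $g_j=4^jg_n/N$ and $\delta_j=2^jH_n/N$. Summing over $j$ proves the first guarantee.

### 4.3 Skipping

Let $d=2$, and fix a phase and a potential $\Phi$. For $j\ge1$ define
$$p_j=\frac4j\,\mathbf 1\{j\ge10^6\},\qquad r_j=\Big\lceil\frac{2^{j+3}}{\sqrt j}\Big\rceil,\qquad\rho_j=2^{1-j}r_j.$$
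Then $\sum_jp_j\rho_j\le1/4$, and $64p_j\le\rho_j^2\le1$ whenever $p_j>0$.

$\mathrm{Skip}_0$ is a single step. For $j\ge1$, $\mathrm{Skip}_j(v)$ first computes $u=\mathrm{Skip}_{j-1}(v)$. Let $\mathcal R$ be the ring of radius $r_j$ around the extrapolated cell $2u-v$. The procedure then chooses one of three modes independently.

- *Leap*, with probability $p_j$: return the best cell of $\mathcal R\cup\{u\}$.
- *Walk and test*, with probability $p_j$: compute $w=\mathrm{Skip}_{j-1}(u)$, test $w$ against $\mathcal R$, and return $w$.
- *Walk*, otherwise: return $w=\mathrm{Skip}_{j-1}(u)$.

A flag does not interrupt the call.

**Lemma 6.** *From any cell, $\mathrm{Skip}_j$ inspects $O(2^j/\sqrt{j+1})$ cells in expectation.*

**Proof.** Write the largest such expectation as $2^jc_j$. A ring of radius $r$ has $8r$ cells. So for $j\ge10^6$ we have $c_j\le(1-2/j)c_{j-1}+O(j^{-3/2})$, that is,
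$$j(j-1)c_j\le(j-1)(j-2)c_{j-1}+O(\sqrt j).$$
Summing gives $c_j=O(j^{-1/2})$. ∎

The next lemma says that a call nevertheless makes about as much progress as $2^j$ steps. For a call from $v$ that returns $v^+$, let $F$ be the number of flags raised. Define its *loss* and *velocity* by
$$L=\Big(1-\frac{\Phi(v)-\Phi(v^+)}{2^j}\Big)_+,\qquad V=\frac{v^+-v}{2^j}.$$

**Lemma 7.** *From any cell, $\mathbb EL\le\frac14+\mathbb EF$.*

**Proof.** Let $s_j=\sum_{i\le j}p_i\rho_i\le1/4$. We prove by induction on $j$ that, from any cell,
$$\mathbb E|V|^2+4\le6e^{s_j},\qquad\mathbb EL+\frac{\mathbb E|V|^2}{16}\le\frac18+\frac{s_j}2+\mathbb EF.\tag{3}$$
For $j=0$, either $L=0$ and $|V|^2\le2$, or $L=F=1$ and $V=0$.

Let $j\ge1$, and drop the subscripts from $p$ and $\rho$. For the analysis, generate $w=\mathrm{Skip}_{j-1}(u)$ in all three modes, independently of the mode. Primes refer to the call from $v$ to $u$, and double primes to the call from $u$ to $w$. Put
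$$U=\tfrac12(|V'|^2+|V''|^2),\qquad\Delta=|V'-V''|=2^{1-j}|w-(2u-v)|.$$

*Velocity.* In the two walking modes, $|V|^2=U-\Delta^2/4$. After a leap, $|V|\le|V'|+\rho\le\sqrt U+\Delta/2+\rho$, and so
$$|V|^2\le(1+\rho)U+\tfrac2\rho(\Delta/2+\rho)^2\le(1+\rho)U+\Delta^2/\rho+4\rho.$$
Since $(1-p)/4-p/\rho\ge1/8$, averaging over the modes gives
$$\mathbb E|V|^2\le\mathbb EU+p\rho(\mathbb EU+4)-\tfrac18\mathbb E\Delta^2.\tag{4}$$
By induction $\mathbb EU+4\le6e^{s_{j-1}}<8$. The first part of (3) follows.

*Loss.* If $\varphi(v^+)\le\varphi(w)$, then $L\le(L'+L'')/2$. In every case $L\le(L'+1)/2$, because $\varphi(v^+)\le\varphi(u)$.

The inequality $\varphi(v^+)>\varphi(w)$ can hold only after a leap, and only if $\varphi>\varphi(w)$ on all of $\mathcal R$. In that case either $\Delta\ge\rho$, or $w$ is strictly inside $\mathcal R$ and a test would have raised a flag. Let $\pi$ be the probability that a test of $w$ against $\mathcal R$ would raise a flag. By Markov's inequality,
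$$\mathbb EL\le\frac{\mathbb EL'+\mathbb EL''}2+\frac p{2\rho^2}\mathbb E\Delta^2+\frac{p\pi}2.\tag{5}$$

Add (5) to one sixteenth of (4). The coefficient of $\mathbb E\Delta^2$ is nonpositive, since $p/(2\rho^2)\le1/128$. The induction hypothesis now gives
$$\mathbb EL+\frac{\mathbb E|V|^2}{16}\le\frac18+\frac{s_{j-1}+p\rho}2+\frac{\mathbb EF'+\mathbb EF''+p\pi}2.$$
The last fraction is at most $\mathbb EF'+(1-p)\mathbb EF''+p\pi=\mathbb EF$. ∎

We deduce the second guarantee. Give each call the reward $2^j(1-L+F)$. By Lemma 7, its conditional expectation given the earlier calls is at least $2^{j-1}$.

A call inspects fewer than $2^{j+1}$ rings. It therefore takes $O(2^j)$ rounds and has $F<2^{j+1}$. Also, $2^j(1-L)$ is the drop in potential, capped at $2^j$. The total reward collected before stopping is thus at most $M+3\cdot4^j$. It follows that the expected number of calls is $O((M+4^j)/2^j)$, and Lemma 6 bounds the expected cost of each.

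### 4.4 Generalization to higher dimensions

For $d\ge3$, the phases use single steps in place of $\mathrm{Skip}_j$, and one additional cut precedes Lemma 3.

**Proof of Proposition 1 for $d\ge3$.** With the potentials of Section 4.1, the expected number of steps is $O(N)$. By (1) and (2), they cost $O(Nm^{d-1}+N^{d+1})=O(W)$ queries.

A flag in phase $j$ gives an $\varepsilon/4$-trap in a block of $3^d$ cells. Apply Lemma 2 to it, with the grid $\sigma+g_0\mathbb Z^d$ and the $\delta_0$-nets of the $(g_0,H_j)$-tiles in the block. There are $O(4^jm^{d-1})=O(W)$ such tiles.

Only points at least as good as the trap's pivot matter in Lemma 2. As in the sieve, it suffices to query the tile vertices and refine the low tiles. By Lemma 5, the refinement costs $O(1/(Tg_0\delta_0^{d-1}))=O(N^{d+1})$ in expectation for each fixed $j$. Summing over the $n+1$ possible values of $j$ gives $O(nN^{d+1})$. This is still $O(W)$, because the inequality $(d+1)(3d-2)\le5d(d-1)$ is strict.

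The result is a $3\varepsilon/8$-trap with sides at most $3g_0$. Lemma 3 finishes with $O(m^{d-1})$ queries. ∎

### 4.5 The unconstrained plane

**Proof of the upper bound in Theorem 3.** Let $\tilde f(x)=f(x)+\varepsilon^2|x|^2$, and let $o$ be the center of the unit square. The function
$$y\mapsto\frac{\varepsilon^2}{32}\tilde f\big(4(y-o)/\varepsilon\big)$$
is smooth. Its value at $o$ is within $\eta/32$ of its infimum, where $\eta=\varepsilon^2$. Run GFS on it with accuracy $\eta$, but add $o$ to the warm start and use only $T=\lceil(\eta n)^{-1/2}\rceil$ samples.

Phase $j\ge1$ is reached only if $2H_j^2<\eta/32$, that is, if $4^jm<\eta^{-1/2}$. This excludes phase $n$. The threshold lies at $j=n-O(\log(2n))$, so the phases cost $O((\eta n)^{-1/2})$ queries. The sieve's overhead is now $O(n^{1/8}N^3)$, and Lemma 3 costs $O(mN^{3/4})$. Both are $O((\eta n)^{-1/2})$.

In the original coordinates, every pivot satisfies $\tilde f(x)\le\tilde f(0)$, hence $|x|\le1/\varepsilon$. The output is within $O(\varepsilon)$ of a pivot. It is therefore interior to the square and satisfies $|\nabla f|=O(\varepsilon)$. Choose $N$ and truncate as after Proposition 1. ∎

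## 5 Lower bound for randomized algorithms

**Proposition 2.** *Let $1\le D\le Q$. If a randomized algorithm with work $Q$ and depth $D$ finds an $\varepsilon$-stationary point of every smooth function on $[0,1]^d$ with probability at least $2/3$, then $Q\ge cW(D)$.*

An algorithm with work $Q$ uses at most $Q$ rounds, and for $d=2$ we may assume $Q\le1/\varepsilon$. The lower bounds in Theorems 1 and 2 follow. By Markov's inequality, the planar bound also applies to the expected number of queries.

As in [13, 4], the stationary points will lie at the end of a narrow valley.

### 5.1 A reduction to paths in a tube

Fix a $C^\infty$ function $b:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ and $b=1$ on $[-3/4,3/4]$. Let $\lambda$ exceed a large constant, and put $K=\lambda^{1/d}$.

**The tube.** We use a unit-speed curve $\gamma:[-2,3\lambda]\to\mathbb R^d$ with the following properties:

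- $\gamma(t)=te_1$ for $t\le3$, and everywhere $|\gamma|\le CK$ and $\gamma'\cdot e_1\ge cK/\lambda$;
- $|\gamma''|\le1/2$ and $|\gamma'''|\le C$, and the normal discs of radius $1$ are disjoint.

To build it, take a lattice path that follows the first axis from $-2e_1$ to $4e_1$ and then sweeps a box of side $O(K)$ row by row, never decreasing its first coordinate. Round the corners with congruent smooth arcs. The resulting curve has bounded derivatives, and its points at times $t,t'$ are at distance at least $c\min(|t-t'|,1)$. Adding the drift $(K/\lambda)te_1$ only increases these distances. The curve thus has a tubular neighborhood of constant radius. Dilate it by a constant and parametrize by arc length.

Choose orthonormal normal fields $\nu_i$ with $\nu_i'=-(\gamma''\cdot\nu_i)\gamma'$, starting from $e_2,\dots,e_d$. Set
$$P(t,z)=\gamma(t)+\sum_{i<d}z_i\nu_i(t),\qquad z\in\mathbb R^{d-1},\ |z|<1.$$
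Then $P$ is the identity for $t\le3$. Both $P$ and $P^{-1}$ have bounded first and second derivatives, and $\partial_tP$ is $\gamma'$ times a factor in $[1/2,3/2]$.

**The background.** Fix a convex $C^\infty$ function $\mu$ with $\mu=0$ on $(-\infty,1]$ and $\mu'=1$ on $[2,\infty)$. Choose $\Lambda\asymp\lambda/K$ so that $\Lambda\gamma'\cdot e_1\ge2$, and put
$$B_0(p)=|p|+\Lambda\mu(p_1).$$
The radial derivative of $B_0$ is at least $1$. Also $\partial_t(B_0\circ P)\ge1/2$ for $t\ge1$: for $t\le3$ this comes from $|p|$, and for $t\ge3$ from the choice of $\Lambda$.

We flatten $B_0$ across the middle of the tube. Let $B=B_0$ outside the tube, and inside it let
$$B(P(t,z))=B_0(P(t,\kappa z)),\qquad\kappa=1-b(t/\lambda-3/2)\,b(|z|).$$
Since $|\partial_t\kappa|=O(1/\lambda)$,
$$\partial_t(B\circ P)\ge\tfrac12-O(1/K)\ge\tfrac14\qquad\text{for }t\ge1.\tag{6}$$
Moreover, $B\circ P$ does not depend on $z$ when $t\in[3\lambda/4,9\lambda/4]$ and $|z|\le3/4$.

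**The valley.** Let $\tau>0$ be below a small constant. Let $Y:\mathbb R\to\mathbb R^{d-1}$ be a $C^2$ path, supported in $[3\lambda/4,9\lambda/4]$, with
$$|Y|\le1/4,\qquad|Y'|\le2,\qquad|Y''|\le1/\tau.\tag{7}$$
Write $t_-=\max(-t,0)$. At $P(t,z)$ define
$$\zeta=\frac{|z-Y(t)|^2+t_-^2}{\tau^2},\qquad\Psi=(1-\zeta)_+^2\,b\Big(\frac t{2\lambda}\Big),\qquad G=(1-\Psi)B-\Psi\cdot(\lambda+t).$$
The *valley* is the set where $\zeta\le1$ and $t\le2\lambda$. Everywhere else in $\mathbb R^d$ we have, or set, $G=B$. The value and gradient of $G$ at $P(t,z)$ depend on the path only through $Y(t)$ and $Y'(t)$.

**Lemma 8.** *The gradient of $G$ is $O(\lambda/\tau^2)$-Lipschitz on $\mathbb R^d$. Moreover $|\nabla G|\ge c$, except possibly at valley points with $t\ge3\lambda/2$.*

**Proof.** We have $|\nabla B|=O(\lambda)$ and $\|\nabla^2B\|=O(\lambda+1/|p|)$, and $B=O(\lambda)$ in the tube. By (7), $\Psi$ is $C^1$, with $|\nabla\Psi|=O(1/\tau)$ and an $O(1/\tau^2)$-Lipschitz gradient. Near the origin $1-\Psi\le2|p|^2/\tau^2$, which absorbs the singularity of $B$. The product rule gives the first claim.

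Outside the valley, the second claim follows from (6) and the radial derivative of $B_0$.

Consider a valley point with $t<3\lambda/2$. We use the coordinates $(t,y)$, where $y=z-Y(t)$; this changes gradient norms by at most a constant factor. The bound (6) persists in these coordinates, because $B\circ P$ is independent of $z$ wherever $Y'\ne0$. We have
$$\nabla G=(1-\Psi)\nabla B-\Psi e_1+\frac{4(B+\lambda+t)\sqrt\Psi}{\tau^2}\,(-t_-,y),$$
where $B+t\ge0$ and $1-\Psi\le2\zeta$. There are three cases.

1. If $\zeta\le c/\lambda$ for a small enough $c$, then $\partial_tG\le C\lambda\zeta-\Psi\le-1/2$.

2. Suppose $\Psi\le1/10$. If $t\ge1$, then (6) gives $\partial_tG\ge1/8$. If $t\le1$, then $B=|(t,y)|$, and the radial derivative of $G$ is at least $1-2\Psi$.

3. Otherwise, the derivative of $G$ in the direction of $(-t_-,y)$ is at least $4\lambda\sqrt{\Psi\zeta}/\tau-C\lambda\zeta$. For small $\tau$ this is at least $\lambda\zeta\ge c$. ∎

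### 5.2 A lower bound for paths

Our random path is a variant of the unpredictable walks of [2, 6]. Given $1\le D\le Q$, let $n$ now be the least integer with $16^n\ge36D$. Let $\beta>0$ be a small constant. For $0\le i\le n$ set
$$k_i=16^{-i}\lambda,\qquad w_i=c_0\,16^{-i/(d-1)}.$$
Here $c_0=c_0(d)$ is small enough that $2\sqrt d\sum_iw_i\le1/4$, and $\lambda$ is defined by
$$\sum_{i=1}^n(w_i/k_i)^2=\beta^2.$$
The terms of this sum are equal if $d=2$ and grow geometrically if $d\ge3$. Once $\beta$ is fixed, we therefore have
$$\lambda^{d-1}\asymp A(D).\tag{8}$$
A small $\beta$ makes $\lambda$ as large as Section 5.1 requires.

For $1\le i\le n$ and $a\in k_i\mathbb Z\cap[\lambda,2\lambda]$, let the vectors $\xi_{i,a}$ be independent and uniform in $[-1,1]^{d-1}$. Starting from $Y_0=0$, define
$$Y_i(t)=Y_{i-1}(t)+w_i\sum_a\mathbf 1\{|Y_{i-1}'(a)|\le1\}\,\xi_{i,a}\,b\Big(\frac{t-a}{k_i}\Big),$$
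and put $Y=Y_n$. We record three properties of this path.

*Regularity.* At most two bumps of each level cover a given time. Hence
$$|Y|\le1/4,\qquad|Y_i'-Y_{i-1}'|\le Cw_i/k_i,\qquad|Y_i''|\le C\beta/k_i.$$
Considering the last level at which a nonzero bump covers $t$ gives $|Y'(t)|\le1+C\beta\le2$. Also $|Y''|\le C/w_n\le CD^{1/(d-1)}$. Thus (7) holds whenever $Q\tau^{d-1}$ is below a small constant.

*Steep times are rare.* Let $\mathcal S=\{t\in[\lambda,2\lambda]:\max_i|Y_i'(t)|>1/2\}$. For fixed $t$, the sequence $Y_i'(t)$ is a martingale with second moment $O(\beta^2)$. Doob's inequality gives
$$\mathbb E\,\mathrm{length}(\mathcal S)\le C\beta^2\lambda.\tag{9}$$

*Locality.* Unwinding the recursion near $t$ involves, at level $j$, only centers within $k_j+\dots+k_n<16k_j/15$ of $t$. This has two consequences.

- The variable $Y(t)-Y_i(t)$ depends on the levels up to $i$ only through the restriction of $Y_i'$ to $[t-k_i/15,t+k_i/15]$.
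- The $\sigma$-field $\mathcal F_s$ generated by the $\xi_{j,a}$ with $a\le s+2k_j$ determines $Y$ and $Y'$ on $(-\infty,s]$.

**Lemma 9.** *Let $s\ge\lambda$, and let $(t,z)$ be $\mathcal F_s$-measurable with $s+3k_n\le t\le2\lambda$. Then*
$$\mathbb P\big(|z-Y(t)|\le\tau\text{ and }[s,t]\not\subset\mathcal S\ \big|\ \mathcal F_s\big)\le\frac{C\lambda\tau^{d-1}}{t-s}.$$

**Proof.** Choose $i\in\{1,\dots,n\}$ with $3k_i\le t-s<48k_i$, and a center $a$ of level $i$ with $|a-t|\le k_i/2$. Then $a>s+2k_i$, so $\xi_{i,a}$ is not among the generators of $\mathcal F_s$. Condition on all the other variables.

If $|Y_{i-1}'(a)|>1$, the bound on $Y_{i-1}''$ gives $[s,t]\subset\mathcal S$.

Otherwise, the bump at $a$ is present, and it equals $1$ on $[t-k_i/15,t+k_i/15]$. So $\xi_{i,a}$ does not affect $Y_i'$ on that interval. By locality, $Y(t)$ is $w_i\xi_{i,a}$ plus a constant. The probability is therefore at most $(\tau/w_i)^{d-1}=C\lambda\tau^{d-1}/k_i$. ∎

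To handle adaptivity we use the "candidate query" device of Zhou, Liu and Suzuki [15], applied to batches. Related comparisons of paths sharing a prefix appear in [8, 11].

**Lemma 10.** *If $Q\tau^{d-1}$ is below a small constant, then an algorithm with work $Q$ and depth $D$ outputs a valley point of $G$ with $t\ge3\lambda/2$ with probability at most $1/2$.*

**Proof.** By averaging, we may assume that the algorithm is deterministic. Split its rounds into batches of at most $\lceil Q/D\rceil$ queries, and regard its output as a final batch. There are at most $3D$ batches. A query is a *hit* if it lies in the valley.

Keep a *frontier* $s$, initially $\lambda$. After each batch, move it to the least multiple of $k_n$ that is at least $s+k_n$ and at least the time of every hit in the batch. If the largest of these times is $t\ge s+3k_n$, call $[s,t]$ a *jump*.

Apart from its jump, a batch advances the frontier by at most $3k_n$. These advances total at most $9Dk_n\le\lambda/4$. A successful run must therefore have jumps of total length at least $\lambda/4$.

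The jumps have disjoint interiors, so (9) bounds the total length of those contained in $\mathcal S$.

To bound the others, fix $s\in k_n\mathbb Z\cap[\lambda,2\lambda)$ and simulate the algorithm as follows. Answer truthfully at tube points with time at most $s$. Answer every other query according to $B$, and count it as a miss. Let $\mathcal C_s$ be the batch submitted when the simulated frontier equals $s$, or the empty set if this never happens. Then $\mathcal C_s$ is $\mathcal F_s$-measurable.

If the true frontier visits $s$, all earlier hits have time at most $s$. The true and simulated runs agree until that moment, so the next batch is $\mathcal C_s$. The frontier visits $s$ at most once. The total length of the jumps not contained in $\mathcal S$ is thus at most
$$\sum_s\ \sum_{\substack{P(t,z)\in\mathcal C_s\\ s+3k_n\le t\le2\lambda}}(t-s)\,\mathbf 1\big\{|z-Y(t)|\le\tau,\ [s,t]\not\subset\mathcal S\big\}.$$
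By Lemma 9, this has expectation at most $16^n\lceil Q/D\rceil\cdot C\lambda\tau^{d-1}=O(\lambda Q\tau^{d-1})$.

Markov's inequality bounds the probability of success by $C\beta^2+CQ\tau^{d-1}$, which is at most $1/2$. ∎

**Proof of Proposition 2.** Restrict $G$ to a centered cube of side $O(K)$ containing the tube in its interior. At a boundary point $p$, the direction $-p/|p|$ is feasible and has slope at most $-1$.

Rescale to a smooth function on $[0,1]^d$. By Lemma 8, this multiplies gradients by a factor of order $\tau^2/(K\lambda)$. Take
$$\tau^2=C_1\varepsilon\lambda^{(d+1)/d}$$
with a large constant $C_1$, and suppose that $Q\le c\tau^{-(d-1)}$ for a small $c$. Then $\tau$ is small and (7) holds. All $\varepsilon$-stationary points lie in the valley at times $t\ge3\lambda/2$, which contradicts Lemma 10. Hence $Q>c\tau^{-(d-1)}\asymp W(D)$, by (8). ∎

**Proof of the lower bound in Theorem 3.** We may assume $D\le Q\le1/\varepsilon$. Since $G(0)=-\lambda$ and $G\ge-3\lambda$, the function $f(x)=G(\tau x)/(C\lambda)$ is admissible. Outside the end of the valley, its gradient has norm at least $c\tau/\lambda$. The preceding argument with $\tau=C_1\varepsilon\lambda$ gives $Q\ge c/(\varepsilon\lambda)$, where $\lambda\asymp\sqrt{\log(2D)}$. ∎

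## 6 Discussion

Together with [13, 7], Theorem 1 determines both the deterministic and the randomized complexity on the square up to constants. In particular, the logarithmic loss in the randomized lower bound of [4] could not have been avoided entirely. Several questions remain.

1. Can a deterministic algorithm use $o(1/\varepsilon)$ queries on $[0,1]^3$? The best lower exponent is $5-\sqrt{17}$ [8].

2. What is the trade-off beyond depth $\varepsilon^{-1/5}$ when $d\ge3$? Proposition 2 remains valid there, but the stronger sequential lower bounds of [8] show that it eventually ceases to be tight.

3. What is the exact order of the quantum complexity on the square? For the discrete grid, see [12].

4. Our constants are very large, mainly because of the threshold in $p_j$. Can extrapolation give a saving at realistic accuracies?
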